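# A short proof that monotone image space transformations are component-wise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neussel and Stein showed that a $\mathcal C^1$-diffeomorphism between open boxes in $\mathbb R^m$ preserves Pareto dominance in both directions exactly when it permutes the coordinates and transforms each of them by a strictly increasing function. This note gives a short, self-contained proof based on exchanging one entry between two vectors. The proof applies to every bijection between boxes with nonempty interior and uses neither differentiability nor continuity. We also show that, if the domain is an open box, the target set only needs to be assumed open. For $m\geqq 3$, however, the domain cannot be an arbitrary open and pathwise connected set.

**Key words:** Multiobjective optimization, monotone transformation, order isomorphism, Pareto dominance

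## 1 Introduction

This note concerns changes of coordinates in the image space of a problem

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$

with $X\subseteq\mathbb R^n$ and $f:X\to\mathbb R^m$. For $m=1$, composing $f$ with a strictly increasing function does not affect the minimal points. For general $m$, the efficient points are unaffected if one treats each objective in this way and then reorders the objectives. Neussel and Stein [6, Th. 3.8] proved a converse: among the $\mathcal C^1$-diffeomorphisms between open boxes, no other map preserves dominance in both directions. Their proof takes four lemmas. They linearize the map, classify the matrices which map the ordering cone onto itself, show that the permutation in the Jacobian does not depend on the point, and then pass from the Jacobian back to the map.

Results of this type are also known in order theory, without smoothness assumptions. One line of proof is geometric. García-Parrado and Minguzzi [3] treat $\mathbb R^2$ and note that their result extends to finite powers of a totally ordered set. Harrington, Tillmann and Torras-Pérez [4, Sec. 3.1] treat the cube $[0,1]^m$. Both proofs show that axes are mapped to axes. In [3] this is done by recognizing axis-parallel segments as totally ordered order intervals, and the map is then recovered by writing a point as the supremum of its projections onto the axes. That representation holds only above the origin of the axes. Since an open box has no least point, the remaining orthants need a further argument.

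A second line is algebraic. The result can be derived from Hashimoto's refinement theorem for products of ordered sets [5], or from the factorization of congruences on products of lattices [2]. Closest to our argument is the result of Couceiro, Marichal and Teheux [1, Cor. 4] that a median-preserving map from a finite product of chains to a chain depends on a single variable. They obtain it from a duality theory for median algebras.

We also show that each component depends on a single variable, but we do so directly. If one entry of a point $a$ is replaced by the corresponding entry of a point $y$, then each component of the transformation takes either its value at $a$ or its value at $y$ (Lemma 3.3). Applying this fact to two choices of $a$ gives the result on the whole box at once. No derivatives, images of axes, case distinctions between orthants, congruences or duality are needed. The lattice facts behind Lemma 3.3 are standard, and a similar exchange of entries underlies the separability of modular functions on products of chains [7]. Our contribution is the resulting short proof, which we have not seen elsewhere. It relies on none of the cited results.

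Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 examines the box assumptions, and Section 5 concludes.

## 2 Preliminaries

Let $[m]:=\{1,\dots,m\}$. As in [6], for $a,y\in\mathbb R^m$ the relation $a\leqq y$ means $a_j\leqq y_j$ for all $j\in[m]$, and $a\le y$ ($a$ dominates $y$) means $a\leqq y$ and $a\neq y$.

A *box* is a product $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_m$ of real intervals, which may be unbounded and may or may not contain their endpoints. All boxes in this note are assumed to have nonempty interior.

We write $a\wedge y$ and $a\vee y$ for the entry-wise minimum and maximum of $a$ and $y$. A box containing $a$ and $y$ also contains these two points, so they are the greatest lower bound and the least upper bound of $a$ and $y$ in that box.

Finally, $a_{-j}$ denotes the list of all entries of $a$ except the $j$-th, and $(t,a_{-j})$ denotes the vector $a$ with its $j$-th entry replaced by $t$. For $a\in\mathcal Y$ and $t\in\mathcal Y_j$ this vector lies in $\mathcal Y$.

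## 3 Monotone transformations

The following two notions are those of [6, Defs. 3.1 and 3.3].

**Definition 3.1.** *A bijection $\Phi:\mathcal Y\to\mathcal Z$ between subsets of $\mathbb R^m$ is a monotone transformation if*

$$a\le y\ \Leftrightarrow\ \Phi(a)\le\Phi(y)\qquad\text{for all }a,y\in\mathcal Y.$$

Since $\Phi$ is injective, one may equivalently write $\leqq$ on both sides.

**Definition 3.2.** *A bijection $\Phi:\mathcal Y\to\mathcal Z$ between boxes is a component-wise monotone transformation if there are a permutation $\pi$ of $[m]$ and strictly increasing functions $\varphi_j:\mathcal Y_j\to\mathbb R$, $j\in[m]$, with*

$$\Phi_i(y)=\varphi_{\pi(i)}(y_{\pi(i)})\qquad\text{for all }y\in\mathcal Y,\ i\in[m].\tag{3.1}$$

In matrix form, (3.1) reads $\Phi(y)=P\,(\varphi_1(y_1),\dots,\varphi_m(y_m))^\top$ with a permutation matrix $P$. The range condition in [6, Def. 3.3] is automatic: as $\Phi$ is surjective, $\varphi_{\pi(i)}$ maps $\mathcal Y_{\pi(i)}$ onto the $i$-th factor of $\mathcal Z$.

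**Lemma 3.3.** *Let $\Phi:\mathcal Y\to\mathcal Z$ be a monotone transformation between boxes. Then all $a,y\in\mathcal Y$ and $i,j\in[m]$ satisfy*

$$\Phi_i(y_j,a_{-j})\in\{\Phi_i(a),\Phi_i(y)\}.$$

*Proof.* A bijection which preserves $\leqq$ in both directions preserves greatest lower bounds and least upper bounds. Hence

$$\Phi(a\wedge y)=\Phi(a)\wedge\Phi(y),\qquad \Phi(a\vee y)=\Phi(a)\vee\Phi(y).\tag{3.2}$$

Two real numbers coincide, in some order, with their minimum and their maximum. Therefore

$$\{\Phi_i(a),\Phi_i(y)\}=\{\Phi_i(a\wedge y),\Phi_i(a\vee y)\}\qquad\text{for all }a,y\in\mathcal Y.$$

Exchanging the $j$-th entries of $a$ and $y$ changes neither $a\wedge y$ nor $a\vee y$. So it does not change the set on the left either, and after the exchange this set contains $\Phi_i(y_j,a_{-j})$. $\square$

**Theorem 3.4.** *Let $\mathcal Y,\mathcal Z\subseteq\mathbb R^m$ be boxes with nonempty interior. A bijection $\Phi:\mathcal Y\to\mathcal Z$ is a monotone transformation if and only if it is a component-wise monotone transformation.*

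*Proof.* "$\Leftarrow$": For each $j$ we have $a_j\leqq y_j\Leftrightarrow\varphi_j(a_j)\leqq\varphi_j(y_j)$. Thus (3.1) gives $a\leqq y\Leftrightarrow\Phi(a)\leqq\Phi(y)$.

"$\Rightarrow$": Fix $i\in[m]$. The function $\Phi_i$ is not constant, because $\Phi(\mathcal Y)=\mathcal Z$ has interior points. One can move between any two points of $\mathcal Y$ by changing one entry at a time. Hence there are an index $j=:\pi(i)$ and points $a,b\in\mathcal Y$ with

$$a_{-j}=b_{-j}\qquad\text{and}\qquad\Phi_i(a)\neq\Phi_i(b).$$

For every $y\in\mathcal Y$, Lemma 3.3 applied to $a,y$ and to $b,y$ yields

$$\Phi_i(y_j,a_{-j})\ \in\ \{\Phi_i(a),\Phi_i(y)\}\cap\{\Phi_i(b),\Phi_i(y)\}\ =\ \{\Phi_i(y)\}.$$

So $\Phi_i(y)=\Phi_i(y_j,a_{-j})$ is a function of $y_{\pi(i)}$ alone.

If some index $k$ were not a value of $\pi$, then $\Phi$ would not depend on $y_k$, contrary to its injectivity. Thus $\pi$ is a permutation, and $\Phi$ has the form (3.1) with certain functions $\varphi_j$. For $s<t$ in $\mathcal Y_j$ and any $y\in\mathcal Y$ we have $\Phi(s,y_{-j})\le\Phi(t,y_{-j})$. These two vectors can differ only in the entry given by $\varphi_j$, so $\varphi_j(s)<\varphi_j(t)$. $\square$

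Theorem 3.4 contains [6, Th. 3.8] as the special case in which the boxes are open and $\Phi$ is a $\mathcal C^1$-diffeomorphism.

**Remark 3.5.** In that special case the proof in [6] also shows $\varphi_j'>0$, which is needed there for trade-off bounds. This can be read off from (3.1). Each $\varphi_j$ is the restriction of a component of $\Phi$ to an axis-parallel segment, and hence is $\mathcal C^1$. The Jacobian $D\Phi(y)=P\operatorname{diag}(\varphi_1'(y_1),\dots,\varphi_m'(y_m))$ is regular, so the nonnegative numbers $\varphi_j'(y_j)$ are positive.

## 4 On the box assumptions

In [6, Rem. 3.10] it is stated that the boxes may be replaced by open and pathwise connected sets. For the target set this is true, and even connectedness is unnecessary.

**Proposition 4.1.** *Let $\mathcal Y\subseteq\mathbb R^m$ be an open box, let $\mathcal Z\subseteq\mathbb R^m$ be open, and let $\Phi:\mathcal Y\to\mathcal Z$ be a monotone transformation. Then $\mathcal Z$ is a box, and $\Phi$ is a component-wise monotone transformation.*

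*Proof.* For $a,y\in\mathcal Y$ put $p:=\Phi(a)\vee\Phi(y)$ and $q:=\Phi(a\vee y)$, so that $p\leqq q$. For small $\varepsilon\in(0,1)$ the point $z:=q-\varepsilon(q-p)$ lies in $\mathcal Z$ and satisfies $z\geqq p$. It follows that $\Phi^{-1}(z)\geqq a\vee y$, that is, $z\geqq q$. This forces $p=q$. Minima are handled symmetrically, so (3.2) holds.

The derivation of (3.1) in Section 3 used the box structure of $\mathcal Z$ only to obtain (3.2). Hence (3.1) holds with strictly increasing functions $\varphi_j$, and $\mathcal Z$ is the product of the sets $\varphi_j(\mathcal Y_j)$ in some order. These sets are therefore open. A jump of $\varphi_j$ at $t$ would prevent $\varphi_j(t)$ from being an interior point of $\varphi_j(\mathcal Y_j)$. Thus $\varphi_j$ is continuous, and $\varphi_j(\mathcal Y_j)$ is an interval. $\square$

For the domain, the statement of [6, Rem. 3.10] fails when $m\geqq3$.

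**Example 4.2.** In $\mathbb R^3$ consider the open convex sets

$$H:=\{y\mid y_1<0\},\qquad W^+:=\{y\mid y_2>0>y_3\},\qquad W^-:=\{y\mid y_2<0<y_3\}.$$

Since $W^+$ and $W^-$ both meet $H$, the open set $\mathcal Y:=H\cup W^+\cup W^-$ is pathwise connected. With $h(t):=t+(\max\{t,0\})^2$ define

$$\Phi(y):=\begin{cases}(h(y_1),y_2,y_3)^\top,& y\in W^+,\\ y,& y\in H\cup W^-.\end{cases}$$

The two formulas agree where both apply. Hence $\Phi$ is a $\mathcal C^1$-diffeomorphism of $\mathcal Y$ onto itself, whose inverse is obtained by replacing $h$ with $h^{-1}$.

Let $a\leqq y$ in $\mathcal Y$. If $a_1\leqq0$, then $\Phi_1(a)=a_1=h(a_1)\leqq\min\{y_1,h(y_1)\}\leqq\Phi_1(y)$. If $a_1>0$, then $a$ and $y$ lie both in $W^+$ or both in $W^-$, because no point of $W^+$ is comparable with a point of $W^-$. In either case $\Phi(a)\leqq\Phi(y)$. The same argument applies to $\Phi^{-1}$, so $\Phi$ is a monotone transformation.

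However, $\Phi_1$ is not a function of a single variable. On $H$ it equals $y_1$, whereas $\Phi_1(1,1,-1)=2$ and $\Phi_1(1,-1,1)=1$. Taking the product with the identity on $\mathbb R^{m-3}$ gives an example for each $m>3$.

## 5 Conclusions

The component-wise structure of monotone transformations between boxes follows from one observation: exchanging an entry between two vectors leaves their minimum and their maximum unchanged. Smoothness plays no role in it, and is needed only for statements about the derivatives $\varphi_j'$. For an open box as domain, the box structure of an open target set is a consequence of monotonicity. For $m\geqq3$, the assumption on the domain cannot be weakened to openness and pathwise connectedness.
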